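# Identifiability of parametric semidefinite optimization from a nonlinearity interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a parametric semidefinite optimization problem can be recovered from its optimal value function on a single nonlinearity interval. For matrices of order $n$ and $m$ constraints, let $N=n(n+1)/2$ and $d=(m+2)(N-m+1)-n^2$. We prove that, for generic data, the optimal values at $d$ generic points of any nonlinearity interval determine the problem up to changes of coordinates and finitely many alternatives, and that $d-1$ values do not. Apart from an explicit list of small and boundary cases, $d+1$ values determine it uniquely up to changes of coordinates. An arbitrarily short nonlinear arc of the optimal value function then determines all invariancy intervals, nonlinearity intervals and transition points. The proof recovers the complementarity condition from the algebraic curve through the arc, and the data from the linear syzygies of that condition.

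**AMS classification:** 90C22, 90C31, 14M12.

## 1. Introduction

We consider the pair of parametric semidefinite optimization (SDO) problems

$$(\mathrm P_\epsilon)\qquad \min\{\langle C+\epsilon\bar C,X\rangle \mid \langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(\mathrm D_\epsilon)\qquad \max\Big\{b^Ty \ \Big|\ \sum_{i=1}^m y_iA^i+S=C+\epsilon\bar C,\ S\succeq0\Big\},$$

over the space $\mathbb S^n$ of real symmetric matrices, with $\langle C,X\rangle=\operatorname{tr}(CX)$. Put $t_k:=k(k+1)/2$ and $N:=t_n$. We call $\mathcal D=(A^1,\dots,A^m,b,C,\bar C)$ an *instance of size $(n,m)$* if it satisfies two assumptions.

**Assumption 1.** The matrices $A^1,\dots,A^m,C,\bar C$ are linearly independent, and $b\ne0$.

**Assumption 2.** Both $(\mathrm P_0)$ and $(\mathrm D_0)$ are strictly feasible.

In particular, $1\le m\le N-2$. The optimal value $v(\epsilon)$ is concave, and it is finite on an interval $\mathcal E$. Once redundant equations are removed, Assumption 1 only excludes problems for which $v$ consists of at most two affine pieces.

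The interior of $\mathcal E$ splits into finitely many invariancy intervals, nonlinearity intervals and transition points [15, 12]. On an invariancy interval $v$ is affine, so its formula there carries two numbers. The formula on a nonlinearity interval is much richer. Does it determine the other pieces of $v$, or even the instance? At best, an instance can be recovered up to the following operations.

**Definition 1.1.** Two instances are *equivalent* if one is obtained from the other by

1. applying one congruence $M\mapsto g^TMg$, with $g\in \mathrm{GL}_n(\mathbb R)$, to all the matrices;
2. invertible row operations on the equations $\langle A^i,X\rangle=b_i$;
3. adding to $C$ and to $\bar C$ matrices of the form $\sum_i y_iA^i$ with $b^Ty=0$.

Equivalent instances have the same optimal value function, the same invariancy and nonlinearity intervals, and the same transition points.

### 1.1. Related works

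Parametric analysis through the optimal partition was developed for linear optimization by Adler and Monteiro [1], and for SDO by Goldfarb and Scheinberg [9]. Mohammad-Nezhad and Terlaky [15] introduced nonlinearity intervals and transition points, and proposed them as a route to describing the nonlinear pieces of $v$. Hauenstein et al. [12] proved that there are finitely many transition points and gave a method to compute them. Nie, Ranestad and Sturmfels [16] and von Bothmer and Ranestad [4] computed the algebraic degree of SDO. Building on this, Sinn and Sturmfels [20] determined the ranks, irreducibility and degrees of the boundary pieces of generic spectrahedral shadows. All of these works pass from the data to the optimal value function.

The reverse direction is classical for $m=1$, where it asks for the symmetric determinantal representations of a plane curve [7, 13]. A smooth hyperbolic curve of degree $n$ has $2^{(n-1)(n-2)/2}$ classes of definite representations [17, Theorem 4.2]. Related finiteness and dimension theorems are known for determinantal hypersurfaces [18] and for varieties defined by maximal minors [8]. They concern linear sections of determinantal varieties, whereas for $m>1$ the graph of $v$ lies on the branch curve of a projection. Dawson et al. [6] characterized uniqueness of positive semidefinite factorizations of size two. We know of no earlier identifiability theorem for general $(n,m)$.

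### 1.2. Contributions

Let

$$d(n,m):=(m+2)(N-m+1)-n^2 .$$

For a generic instance and generic points of one of its nonlinearity intervals, we prove the following.

- For every size and every nonlinearity interval, $d(n,m)$ optimal values leave finitely many equivalence classes, while $d(n,m)-1$ values leave infinitely many. No instance with a smaller value of $d$ reproduces these $d(n,m)$ values. See Theorem 5.3.
- Let $n\ge7$ and $5\le m\le N-6$, and let the primal rank $r$ on the interval satisfy $t_r<m$ and $t_{n-r}<N-m-1$. Then $d(n,m)+1$ values leave exactly one class. See Theorem 5.4.

The two rank inequalities hold on every nonlinearity interval unless $m$ or $N-m-1$ is a triangular number. In both theorems the competing instances need not be generic.

Several ideas are borrowed. The variety $Y$ of Section 3 is the desingularization used in [4], and its cohomology is computed by the methods of [21]. Recovering geometry from linear syzygies is a theme of the theory of canonical curves [19]. Our use of algebraically independent data follows rigidity theory [10], and the step from $d$ to $d+1$ measurements has a counterpart for linear measurements in [5].

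### 1.3. Organization of the paper

Section 2 collects preliminaries. Section 3 attaches a smooth projective curve to a nonlinearity interval and finds its equations of low degree. Section 4 reconstructs the instance from those equations. Section 5 proves the main theorems, and Section 6 lists what remains open.

**Notation.** We write $\mathcal R(\cdot)$ for the column space and $M_n$ for the complex $n\times n$ matrices. The space $\mathbb P(F)$ consists of the lines in $F$, and $\mathbf S_\lambda$ is a Schur functor. The symbol $\perp$ refers to the bilinear trace form. In Sections 3 and 4, real spaces are complexified without a change of notation.

## 2. Preliminaries

### 2.1. Nonlinearity intervals

We recall some facts from [9, 15, 12]. For $\epsilon\in\operatorname{int}\mathcal E$, both problems are strictly feasible, and the optimal pairs are the feasible pairs with $XS=0$. Choose $X^*(\epsilon)$ and $S^*(\epsilon)$ in the relative interiors of the optimal sets. The *optimal partition* $\pi(\epsilon)$ consists of $\mathcal B(\epsilon):=\mathcal R(X^*(\epsilon))$, $\mathcal N(\epsilon):=\mathcal R(S^*(\epsilon))$, and the orthogonal complement of their sum. Every optimal pair satisfies $\mathcal R(X)\subseteq\mathcal B(\epsilon)$ and $\mathcal R(S)\subseteq\mathcal N(\epsilon)$.

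An *invariancy interval* is a maximal open interval on which $\pi$ is constant. A *nonlinearity interval* is a maximal open interval on which $\dim\mathcal B$ and $\dim\mathcal N$ are constant and $\pi$ is injective. We call $\dim\mathcal B$ its *rank*. The remaining points of $\operatorname{int}\mathcal E$ are the *transition points*.

**Lemma 2.1.** *No matrix $X$ is optimal at two points of a nonlinearity interval, and $v$ is not affine on any open subinterval of it.*

*Proof.* Each feasible $X$ gives an affine majorant of $v$. By concavity, if $X$ is optimal at two points, then $v$ is affine between them. So suppose that $v$ is affine on an open interval $J$.

A majorant that touches $v$ in $J$ equals $v$ on $J$. Hence the primal optimal set, and with it $\mathcal B$, is constant on $J$. Convex combinations of dual optimal solutions at two points of $J$ are optimal at the corresponding intermediate points. Any $\epsilon\in J$ lies strictly between a given $\epsilon'\in J\setminus\{\epsilon\}$ and a third point of $J$, so $\mathcal N(\epsilon')\subseteq\mathcal N(\epsilon)$. Thus $\pi$ is constant on $J$. ∎

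The next example shows that our question requires some genericity.

**Example 2.2.** For $\lambda>0$, minimize

$$\lambda(4\epsilon-2)(X_{12}-X_{13})-2\lambda^2X_{23}+(2\lambda^2-2)X_{11}$$

over the $3\times3$ correlation matrices. The case $\lambda=1$ is the running example of [15]. By symmetry we may take $X_{12}=-X_{13}=x$, with $|x|\le1$. The best choice of $X_{23}$ is then $1-2x^2$, and the objective becomes $4\lambda(2\epsilon-1)x+4\lambda^2x^2-2$. Thus $v(\epsilon)=-(2\epsilon-1)^2-2$ for $|\epsilon-\frac12|\le\lambda$, and $v$ is affine on either side. These instances share a nonlinear arc near $\frac12$, but their transition points $\frac12\pm\lambda$ differ.

### 2.2. The flag of an instance

Let $W:=\operatorname{span}(C,\bar C,A^1,\dots,A^m)$, and define $p:W\to\mathbb R^3$ by

$$p\Big(\tau C+\epsilon\bar C-\sum_i y_iA^i\Big):=(\tau,\epsilon,b^Ty).$$

Two instances have the same pair $(W,p)$ exactly when they differ by operations 2 and 3 of Definition 1.1. Put $U:=\ker p$ and $Z:=U^\perp$. Then

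$$a:=\dim U=m-1,\qquad a':=\dim W^\perp=N-m-2,$$

$$w:=\dim W=m+2,\qquad z:=\dim Z=N-m+1.$$

A matrix $X$ lies in $Z$ exactly when $(\langle A^i,X\rangle)_i=\kappa b$ for some scalar $\kappa$. The map $p^*(X):=(\langle C,X\rangle,\langle\bar C,X\rangle,-\kappa)$ on $Z$ has kernel $W^\perp$, and

$$\langle X,S\rangle=p^*(X)^Tp(S)\qquad (X\in Z,\ S\in W).\tag{1}$$

An optimal pair at $\epsilon$ lies in $Z\times W$, with $\kappa=1$ and $p(S)=(1,\epsilon,v(\epsilon))$.

We call $U\subset W$ the *flag* of the instance. A statement holds for a *general* flag if it holds on a nonempty Zariski open set of complex flags of these dimensions. For an arbitrary flag, $p$ and $p^*$ denote the projections onto the dual three-dimensional spaces $W/U$ and $Z/W^\perp$. Replacing $U\subset W$ by $W^\perp\subset Z$ exchanges the roles of $X$ and $S$ and replaces $m$ by $N-m-1$. We call this the *primal-dual symmetry*.

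### 2.3. Bott's theorem

Let $V=\mathbb C^n$ and $r+s=n$. On the Grassmannian $\mathrm{Gr}$ of $r$-dimensional subspaces of $V$, let $B$ be the tautological subbundle and $Q=V/B$. Its canonical bundle is $(\det B)^n$.

We use Bott's theorem in the following form [21, Chapter 4]. Given nonincreasing $\gamma\in\mathbb Z^s$ and $\eta\in\mathbb Z^r$, add $\rho=(n-1,\dots,0)$ to the concatenation $(\gamma\,|\,\eta)$.

- If two entries of the sum coincide, then $\mathbf S_\gamma Q\otimes\mathbf S_\eta B$ has no cohomology.
- Otherwise its only cohomology is $\mathbf S_\nu V$, where $\nu+\rho$ is the decreasing rearrangement of the sum. It lies in the degree given by the number of inversions.

For $\mathbf S_\eta B^*\otimes\mathbf S_\gamma Q^*$, the same rule applied to $(\eta\,|\,\gamma)$ gives $\mathbf S_\nu V^*$. We also use Pieri's rule and the decomposition $\operatorname{Sym}^k(\operatorname{Sym}^2F)=\bigoplus_{|\lambda|=k}\mathbf S_{2\lambda}F$ [21, Chapter 2].

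## 3. The curve of a nonlinearity interval

### 3.1. Construction

Fix $1\le r\le n-1$ and $s=n-r$. Put

$$\alpha:=m-t_r,\qquad \beta:=N-m-1-t_s,\qquad \delta:=t_r+rs-1,\qquad \delta':=t_s+rs-1.$$

Then

$$\alpha+\beta=rs-1,\qquad a=\delta-1-\beta,\qquad a'=\delta'-1-\alpha.\tag{2}$$

We call $r$ *admissible* if $\alpha,\beta\ge0$, and *strictly admissible* if $\alpha,\beta\ge1$. The largest $r$ with $t_r\le m$ is always admissible.

Regard $X$ as an element of $\operatorname{Sym}^2V$ and $S$ as an element of $\operatorname{Sym}^2V^*$. The variety

$$Y:=\{(B,[X],[S])\mid \mathcal R(X)\subseteq B\subseteq\ker S\}=\mathbb P(\operatorname{Sym}^2B)\times_{\mathrm{Gr}}\mathbb P(\operatorname{Sym}^2Q^*)$$

is smooth and irreducible of dimension $N-2$. Forms of degree $i$ in $X$ and degree $j$ in $S$ are sections of a line bundle $\mathcal O(i,j)$ on $Y$. Let $\Gamma=\Gamma_r\subseteq Y$ be the subscheme defined by the $a+a'=N-3$ linear equations $X\in Z$, $S\in W$.

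**Lemma 3.1.** *For a general flag, $\Gamma$ is empty or smooth of pure dimension one, and neither $p(S)$ nor $p^*(X)$ vanishes at any point of $\Gamma$. The locus of rank at most $r$ in $\mathbb P(Z)$ has dimension $\beta+1$. The locus of rank at most $s$ in $\mathbb P(W)$ has dimension $\alpha+1$. A negative dimension means that the locus is empty.*

*Proof.* The variety $Y$ maps to $\{([X],[S])\mid\langle X,S\rangle=0\}$, which is homogeneous under $\mathrm{GL}_N$. Let $\Sigma$ be its intersection with $\mathbb P(Z)\times\mathbb P(W)$. By (1), $\Sigma$ has codimension $N-3$ and is smooth away from the loci $p(S)=0$ and $p^*(X)=0$. These loci have codimension at least two in $\Sigma$.

The translates of $\Sigma$ correspond to all possible flags, and $\Gamma$ is the preimage of $\Sigma$. Kleiman's transversality theorem [14] gives the first assertion. The others follow from (2), since the projective varieties of symmetric matrices of rank at most $r$ and at most $s$ have dimensions $\delta$ and $\delta'$. ∎

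Now take an instance with such a flag and a nonlinearity interval of rank $r$. Optimal matrices $X$ and $S$ are nonzero by Assumption 1, so $1\le r\le n-1$. Each optimal pair at a point $\epsilon$ of the interval gives a point

$$\gamma(\epsilon)=(\mathcal B(\epsilon),[X],[S])\in\Gamma_r .$$

Distinct values of $\epsilon$ give distinct $[S]$, and by Lemma 2.1 they give distinct $[X]$. Both rank loci in Lemma 3.1 are therefore infinite. Hence *the rank of a nonlinearity interval is admissible*, in agreement with [20, Theorem 1.1].

### 3.2. Two vanishing results

Let $\widetilde P$ be the bigraded polynomial ring in the entries of $X$ and $S$, and let

$$R:=\bigoplus_{i,j\ge0}H^0(Y,\mathcal O(i,j)).$$

**Lemma 3.2.** *Let $i,j\ge0$ and $k,l\ge1$.*

*(a) The bundle $\mathcal O(i,j)$ has no higher cohomology, and $\widetilde P\to R$ is surjective. In bidegree $(1,1)$, the $n^2$ entries of $XS$ form a basis of the kernel. The kernel is zero in bidegrees $(1,0)$ and $(0,1)$, and also in bidegree $(2,0)$ if $r\ge2$.*

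*(b) We have $H^q(\mathcal O(-k,j))=0$ for $q<\delta-2j$, and $H^q(\mathcal O(i,-l))=0$ for $q<\delta'-2i$.*

*(c) We have $H^q(\mathcal O(-k,-l))=0$ for $q\ne N-2$.*

*Proof.* (a) The direct image on $\mathrm{Gr}$ is the sum of the bundles $\mathbf S_{2\mu}Q\otimes\mathbf S_{2\lambda}B^*$ with $|\lambda|=i$ and $|\mu|=j$. Their weights are dominant and distinct, so they have only $H^0$, and $R$ is multiplicity free. Each highest weight is attained by a product of leading principal minors of $S$ of orders at most $s$ and trailing principal minors of $X$ of orders at most $r$. Such a product is nonzero on $Y$, which proves surjectivity. The kernels follow by comparing decompositions. In particular,

$$\operatorname{Sym}^2V\otimes\operatorname{Sym}^2V^*=\mathbf S_{(2,0,\dots,0,-2)}V\oplus(V\otimes V^*).$$

(b) On $\mathbb P(\operatorname{Sym}^2B)$, the only possible direct image of $\mathcal O(-k)$ lies in degree $t_r-1$ and equals

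$$\operatorname{Sym}^{k-t_r}(\operatorname{Sym}^2B)\otimes(\det B)^{r+1}.\tag{3}$$

We must therefore apply Bott's theorem to $(2\mu\,|\,2\lambda+(r+1,\dots,r+1))$ with $|\mu|=j$. After adding $\rho$, all entries are at least $r$, and we may assume that they are distinct.

The $u$-th entry of the first block is $2\mu_u+n-u$. There are $2\mu_u+s-u$ smaller integers that are at least $r$, and $s-u$ of them belong to the first block. So at most $2\mu_u$ entries of the second block are smaller than this entry. There are thus at least $rs-2j$ inversions, and $q\ge t_r-1+rs-2j=\delta-2j$. The second assertion follows by symmetry.

(c) Apply (3) to both factors. After adding $\rho$, the entries of the first block are at most $r-2$, and those of the second are at least $r+1$. The degree is $(t_r-1)+(t_s-1)+rs=N-2$. ∎

The next lemma is needed only when $\alpha\le1$ or $\beta\le1$.

**Lemma 3.3.** *Let $U\subset\operatorname{Sym}^2V^*$ be general of dimension at least $\delta-2$, and let $k\ge\max\{1,\delta-2\}$. The group $H^{\delta-2}(\mathcal O(-k,1))$ vanishes unless $r\ge2$ and $s$ is even. In all cases, no nonzero element of it is annihilated by all of $U$.*

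*Proof.* Put $\mathcal F:=\operatorname{Sym}(\operatorname{Sym}^2B^*)\otimes(\det B^*)^{1-s}$, and consider the graded module

$$E:=H^2(\mathrm{Gr},\mathcal F\otimes\operatorname{Sym}^2Q^*)$$

over $P_X:=\operatorname{Sym}(\operatorname{Sym}^2V^*)$. By (3) and Serre duality, our group is dual to $E_l$, where $l=k-t_r\ge rs-3$. We must show that $(E/UE)_l=0$.

*Step 1: the constituents of $E$.* For the summand indexed by $\lambda$, Bott's sequence consists of the positive numbers $2\lambda_u+1+r-u$, for $1\le u\le r$, followed by $s+1,s-2,s-3,\dots,0$. If there is no repetition, there are exactly two inversions when the first block ends in $s,s-1$, and only then.

This requires $r\ge2$, $s$ even, $\lambda_{r-1}=\lambda_r=s/2-1$, and $\lambda_u\ge s/2$ for $u\le r-2$. Assume that $r\ge2$ and $s$ is even, and put $c:=r-2$. Then

$$E=\bigoplus_\kappa\mathbf S_{2\kappa+(1^c)}V^*,\tag{4}$$

where $\kappa$ runs over the partitions with at most $c$ parts. The summand indexed by $\kappa$ has degree $|\kappa|+rs/2-2$.

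*Step 2: the module structure.* Tensor the exact sequence

$$0\to\operatorname{Sym}^2Q^*\to\operatorname{Sym}^2V^*\to V^*\otimes B^*\to\Lambda^2B^*\to0$$

with $\mathcal F$. Neither $\mathcal F$ nor $\mathcal F\otimes B^*$ has higher cohomology, because their Bott sequences consist of positive numbers followed by $s-1,\dots,0$. Hence $E$ is a quotient of $E':=H^0(\mathcal F\otimes\Lambda^2B^*)$.

By Pieri's rule $E'$ is multiplicity free, since parity identifies the two added boxes. Multiply its highest weight vector of weight $(1^c)$ by the product of principal minors of $X$ of weight $2\kappa$. The result is nonzero, because the elements of $E'$ are sections of a vector bundle on the irreducible total space of $\operatorname{Sym}^2B$. It is a highest weight vector of weight $2\kappa+(1^c)$. Thus $E$ is generated by its summand $\Lambda^cV^*$.

Let $A_c$ be the coordinate ring of the symmetric matrices of rank at most $c$. It is defined by the minors of order $c+1$, has rational singularities, and is Cohen–Macaulay [21, Section 6.3]. Its dimension is

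$$d_c=N-t_{s+2}=cn-c(c-1)/2.$$

It is resolved by the total space of $\operatorname{Sym}^2B_c$ over the Grassmannian of $c$-planes. Its canonical module is therefore

$$\omega_c=H^0\big(\operatorname{Sym}(\operatorname{Sym}^2B_c^*)\otimes(\det B_c^*)^{-s-1}\big),$$

with degrees raised by $t_c$. By Bott's theorem, $\omega_c$ has the constituents (4), starting in degree $c(n+1)/2$. The same highest weight argument shows that it is generated by $\Lambda^cV^*$.

The module $\Lambda^cV^*\otimes P_X$ is multiplicity free by Pieri's rule. Its equivariant quotients are thus determined by their constituents, and $E\cong\omega_c$ up to a shift of degrees.

*Step 3: reduction by $U$.* Since $\dim U\ge N-t_s-3>d_c$, the space $U$ contains a linear system of parameters of $A_c$ and a further independent form $u$. Let $\bar A$ and $\bar E$ be the quotients of $A_c$ and $E$ by the parameters. The degree $e$ part of the corresponding quotient of $\omega_c$ is dual to $\bar A_{d_c-e}$. Hence $\bar E_l$ is dual to the part of $\bar A$ of degree

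$$d_c-\frac{c(n+1)}2+\frac{rs}2-2-l=rs+r-s-4-l\le r-s-1\le c-1.$$

The ring $\bar A$ is a polynomial ring modulo forms of degree $c+1$, so multiplication by $u$ is injective on this part. Dually, $u\bar E_{l-1}=\bar E_l$. ∎

### 3.3. The equations of the curve

Let $L_X$ and $L_S$ be the restrictions of $\mathcal O(1,0)$ and $\mathcal O(0,1)$ to $\Gamma$.

**Theorem 3.4.** *Let $r$ be admissible, and let the flag be general.*

*(i) The scheme $\Gamma$ is a smooth irreducible curve.*

*(ii) The maps $Z^*\to H^0(L_X)$ and $W^*\to H^0(L_S)$ are injective. They are bijective if $r$ is strictly admissible.*

*(iii) The map $M\mapsto\operatorname{tr}(MXS)$ is a bijection from $M_n$ onto the space of bilinear forms on $Z\times W$ that vanish on $\Gamma$. This space therefore has codimension $zw-n^2=d(n,m)$.*

*(iv) Suppose that $r\ge2$ and $\alpha\ge2$. If $\varphi:Z\to M_n$ is linear and $\operatorname{tr}(\varphi(X)XS)=0$ on $Z\times W$, then $\varphi(X)=X\omega$ for a skew-symmetric matrix $\omega$.*

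*Proof.* Put $P:=\widetilde P/(U,W^\perp)=\operatorname{Sym}(Z^*\oplus W^*)$ and $\bar R:=R\otimes_{\widetilde P}P$. By Lemma 3.1, the sheaf $\mathcal O_\Gamma(i,j)$ is resolved by the Koszul complex $K$ with terms

$$\Lambda^kU\otimes\Lambda^lW^\perp\otimes\mathcal O(i-k,j-l),\qquad 0\le k\le a,\quad 0\le l\le a',$$

placed in degree $-k-l$. Let $K'$ be the subcomplex with $k\le i$ and $l\le j$, and let $K'':=K/K'$. By Lemma 3.2(a), the hypercohomology of $K'$ is

$$\mathbb H^{-e}(K')=\operatorname{Tor}^{\widetilde P}_e(R,P)_{ij}.$$

The long exact sequence gives two implications.

- If $\mathbb H^e(K'')=0$ for $e\le-2$, then the higher groups $\operatorname{Tor}^{\widetilde P}(R,P)_{ij}$ vanish.
- If also $\mathbb H^{-1}(K'')=0$, then $\bar R_{ij}\to H^0(\mathcal O_\Gamma(i,j))$ is injective. If moreover $\mathbb H^0(K'')=0$, it is bijective.

The group $H^q$ of the term $(k,l)$ contributes in degree $e=q-k-l$. By Lemma 3.2 and (2), every nonzero contribution to $K''$ satisfies

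$$e\ge\begin{cases}(\beta+1-2j)+l+(a-k), & k>i,\ l\le j,\\ (\alpha+1-2i)+k+(a'-l), & k\le i,\ l>j,\\ 1,& k>i,\ l>j.\end{cases}\tag{5}$$

*Bidegree $(0,0)$.* All contributions have $e\ge1$. Hence $H^0(\mathcal O_\Gamma)=\mathbb C$, so $\Gamma$ is nonempty and connected. This proves (i).

*Bidegree $(0,1)$.* If $\beta\ge2$, all contributions have $e\ge1$. If $\beta\le1$, the only possible contribution with $e\le\beta-1$ is $H^{\delta-2}(\mathcal O(-a,1))$, from the term $(a,0)$. Here $a\ge\delta-2$. If this group is nonzero, then $r,s\ge2$ and $a\ge4$, so the next term also belongs to $K''$.

The first differential of the spectral sequence multiplies a class of this group by the elements of a basis of $U$. It is injective by Lemma 3.3. Thus $\mathbb H^e(K'')=0$ for $e\le\min\{0,\beta-1\}$. This and the symmetric statement in bidegree $(1,0)$ prove (ii).

*Bidegree $(1,1)$.* All contributions have $e\ge-1$. Equality requires $\beta=0$ and the group $H^{\delta-2}(\mathcal O(2-\delta,1))$ of the term $(a,0)$, or the symmetric situation. Lemma 3.3 removes this contribution in the same way. Thus $\mathbb H^e(K'')=0$ for $e\le-1$.

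*Bidegrees $(2,0)$ and $(2,1)$, when $\alpha\ge2$.* Here (5) gives $\mathbb H^e(K'')=0$ for $e\le-2$.

The higher groups $\operatorname{Tor}^{\widetilde P}(R,P)$ therefore vanish in all the bidegrees considered. By change of rings,

$$\operatorname{Tor}^P_e(\bar R,\mathbb C)_{ij}\cong\operatorname{Tor}^{\widetilde P}_e(R,\mathbb C)_{ij}\tag{6}$$

for $(i,j)=(1,1)$, and for $(i,j)=(2,1)$ if $\alpha\ge2$.

Take $e=1$ and $(i,j)=(1,1)$ in (6). The kernel of $Z^*\otimes W^*\to\bar R_{11}$, which is spanned by the entries of $XS$, has dimension $n^2$. Since $\bar R_{11}$ injects into $H^0(L_X\otimes L_S)$, this proves (iii).

For (iv), take $e=2$ and $(i,j)=(2,1)$. As $r\ge2$, there are no relations in bidegrees $(1,0)$, $(2,0)$ or $(0,1)$. The left side of (6) is therefore the space of maps $\varphi$ in (iv). The right side is the space of linear maps $\varphi$, defined on all symmetric matrices, such that $\varphi(X)X$ is always skew-symmetric.

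For such a map, $\omega:=\varphi(I)$ is skew-symmetric. Subtracting $X\omega$, we may assume that $\varphi(I)=0$. Differentiating $\varphi(X)X+X\varphi(X)^T=0$ at $I$ shows that $\varphi(X)$ is skew-symmetric. Consequently, $\varphi(X)$ commutes with $X$. If $X$ has distinct eigenvalues, then $\varphi(X)$ is a polynomial in $X$, hence symmetric, hence zero. Thus $\varphi=0$.

Both sides of (6) therefore have dimension $\binom n2$. Since $Z$ contains an invertible matrix, the maps $X\mapsto X\omega$ on $Z$ account for this dimension. ∎

**Lemma 3.5.** *Let $r$ be admissible, and let the flag be general. Then $[p(S)]$ and $[p^*(X)]$ map $\Gamma$ birationally onto two plane curves that are dual to each other.*

*Proof.* By Theorem 3.4(ii), neither image lies in a line. Along $Y$ we have $\langle X,S\rangle=0$. We also have $\langle X,dS\rangle=0$: if $F$ is a local frame of $B$, then $SF=0$ implies $F^T(dS)F=0$. By (1), $p^*(X)$ is the tangent line to the first image at $p(S)$. By biduality [11, Lecture 15], it suffices to show that $[p^*(X)]$ is birational onto its image.

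Let $Y_W\subseteq Y$ be defined by $S\in W$, and let $\Delta\subset\mathbb P(W)$ be the locus of rank at most $s$. Since $a'<\delta'$, Bertini's theorem shows that $Y_W$ is irreducible. At its general point, $S$ has rank $s$, and $W$ is transversal to the manifold of matrices of rank $s$. The conormal space of that manifold is $\operatorname{Sym}^2(\ker S)$. Hence $([S],[X|_W])$ maps $Y_W$ birationally onto the conormal variety of $\Delta$.

Let $\psi:=[X|_W]$ be the resulting map onto the dual variety $\Delta^*\subset\mathbb P(W^*)$. With $W$ fixed, $\Gamma$ is the preimage under $\psi$ of the general plane $\mathbb P((W/U)^*)$, and $\psi|_\Gamma=[p^*(X)]$. A general plane thus meets $\Delta^*$ in a curve, so $\Delta^*$ is a hypersurface. By biduality $\psi$ is birational, and so is its restriction over a general plane. ∎

## 4. Recovery of the data from the complementarity condition

Theorem 3.4 recovers the product $(X,S)\mapsto XS$ on $Z\times W$, but only up to arbitrary linear changes of coordinates in $Z$, $W$ and $M_n$. We now show that these changes must come from congruences.

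**Lemma 4.1.** *Let $n\ge7$ and $5\le m\le N-6$, and let the flag be general. Let $f$ and $h$ be injective linear maps from $Z$ and $W$, respectively, to the complex symmetric $n\times n$ matrices. Suppose that each image contains an invertible matrix, and that a linear automorphism $\Psi$ of $M_n$ satisfies*

$$\operatorname{tr}\big(\Psi(M)f(X)h(S)\big)=\operatorname{tr}(MXS)\qquad(M\in M_n,\ X\in Z,\ S\in W).\tag{7}$$

*Then $f$ and $h$ are restrictions of complex congruences.*

*Proof.* By the primal-dual symmetry we may assume that $z\ge w$. Then $m<N/2$ and $z\ge(N+3)/2\ge2n+1$.

*Step 1: the syzygies.* Let $r$ be the largest integer with $t_r+2\le m$. Then $r\ge2$ and $2\le\alpha\le r+2$. Since $t_{n-2}\ge N/2$, we have $s\ge3$, so $\beta=rs-1-\alpha\ge0$. The conclusion of Theorem 3.4(iv), which does not involve $r$, is therefore available.

For a skew-symmetric $\omega$, the matrix $f(X)\omega f(X)$ is skew-symmetric. By (7), the map $\varphi(X):=\Psi^{-1}(f(X)\omega)$ satisfies $\operatorname{tr}(\varphi(X)XS)=0$. Hence

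$$\Psi(X\theta(\omega))=f(X)\omega\qquad(X\in Z)\tag{8}$$

for some skew-symmetric $\theta(\omega)$. Both $Z$ and $f(Z)$ contain invertible matrices, so $\theta$ is a linear automorphism of the space of skew-symmetric matrices.

*Step 2: $\theta$ preserves rank two.* For independent vectors $u,u'$, let $L_{uu'}$ be the space of traceless matrices whose rows lie in $\operatorname{span}(u^T,u'^T)$. It has dimension $2n-1$. For $\omega=uu'^T-u'u^T$, it is the set of all products $X\omega$ with $X$ symmetric.

We claim that $\dim(Z\omega)\ge2n$ whenever $\operatorname{rank}\omega\ge4$. This dimension is at least the rank of the map $X\mapsto X|_F$ on $Z$, for any four-dimensional $F\subseteq\mathcal R(\omega)$. For fixed $F$, the restrictions of all symmetric matrices form a space of dimension $4n-6$. The $z$-tuples of symmetric matrices whose restrictions span at most $2n-1$ dimensions therefore have codimension

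$$(z-2n+1)(2n-5)\ge4n-10.$$

The subspaces $F$ form a family of dimension $4n-16$. A general $Z$ thus avoids this condition for all $F$, which proves the claim.

By (8), $\dim(Z\theta(\omega))=\dim(f(Z)\omega)$. So $\theta$ takes matrices of rank two to matrices of rank two, and it preserves the Grassmannian of two-planes in its Plücker embedding. For $n\ge5$, every such projective transformation comes from $\mathrm{PGL}_n$, by Chow's theorem [11, Theorem 10.19]. Thus $\theta(\omega)=g\omega g^T$ for some $g\in\mathrm{GL}_n(\mathbb C)$.

Replace $f$, $h$ and $\Psi$ by $g^{-T}f(\cdot)g^{-1}$, $gh(\cdot)g^T$ and $g^{-T}\Psi(\cdot)g^T$. This preserves (7) and makes $\theta$ the identity.

*Step 3: $\Psi$ is scalar on traceless matrices.* For general $u,u'$ we have $Z\omega=L_{uu'}$, so (8) gives $\Psi(L_{uu'})\subseteq L_{uu'}$. By continuity this holds for all independent $u,u'$. Intersecting over $u'$ shows that $\Psi$ preserves $\{xu^T\mid u^Tx=0\}$ for each $u\ne0$.

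Fix $x\ne0$. For nonzero $u$ with $u^Tx=0$, write $\Psi(xu^T)=\xi(u)u^T$, where $u^T\xi(u)=0$. Applying linearity to two independent choices of $u$ shows that $\xi(u)$ is constant. It is orthogonal to every such $u$, so it equals $\sigma(x)x$ for a scalar $\sigma(x)$. Any two vectors $x$ have a common nonzero orthogonal vector $u$, and linearity in $x$ shows that $\sigma(x)$ is constant. These matrices $xu^T$ span the traceless matrices, on which $\Psi$ is therefore multiplication by some $\sigma\ne0$.

Now (8) gives $f(X)=\sigma X$. Applying (7) to traceless $M$ shows that $X(\sigma^2h(S)-S)$ is a scalar matrix for all $X\in Z$. Suppose that $\sigma^2h(S)-S\ne0$. Taking an invertible $X$ shows that this matrix is invertible, and then every $X\in Z$ is a multiple of its inverse. This is impossible, so $h(S)=\sigma^{-2}S$. Nonzero complex scalars act as congruences, which completes the proof. ∎

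A general flag has two further properties. First, $Z$ and $W$ contain invertible matrices. Second, the only $g$ with $g^TSg=S$ for all $S\in W$ are $\pm I$. Indeed, such a $g$ commutes with $S_1^{-1}S_2$ and $S_1^{-1}S_3$ for three general symmetric matrices, so it is scalar.

For each size, take the largest Zariski open set of flags on which these two properties hold, together with all applicable conclusions of Lemma 3.1, Theorem 3.4, Lemma 3.5 and Lemma 4.1. This set is nonempty. It is invariant under congruences and under field automorphisms of $\mathbb C$, so it is defined over $\mathbb Q$. We call an instance *regular* if its flag lies in this set.

**Theorem 4.2.** *Let $\mathcal D$ be a regular instance of size $(n,m)$, with $n\ge7$ and $5\le m\le N-6$. Let $J$ be a nonempty open subinterval of a nonlinearity interval of strictly admissible rank. Let $\mathcal D'$ be a regular instance of size $(n',m')$, with $d(n',m')\le d(n,m)$, whose optimal value function equals $v$ on $J$. Then $\mathcal D'$ has size $(n,m)$ and is equivalent to $\mathcal D$.*

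*Proof.* By Lemma 2.1, $J$ meets no invariancy interval of $\mathcal D'$. After shrinking $J$, we may assume that it lies in a nonlinearity interval of $\mathcal D'$. Let $\Gamma$ and $\Gamma'$ be the curves of the two intervals.

By Lemma 3.5, both curves are normalizations of the Zariski closure of $\{[1:\epsilon:v(\epsilon)]\mid\epsilon\in J\}$. There is thus an isomorphism $\iota:\Gamma\to\Gamma'$ compatible with the maps to the plane, and hence with the maps to the dual plane. These maps have no base points by Lemma 3.1. Therefore

$$\iota^*L'_S\cong L_S,\qquad \iota^*L'_X\cong L_X.$$

We choose the first isomorphism so that the coordinates of $p'$ pull back to those of $p$.

By Theorem 3.4(ii), pullback gives injections $W'^*\to W^*$ and $Z'^*\to Z^*$. Thus $w'\le w$ and $z'\le z$, which implies $n'\le n$. If $n'<n$, then

$$zw-z'w'=(w-w')z+w'(z-z')\ge3(t_n-t_{n'})>n^2-n'^2,$$

so $d(n',m')<d(n,m)$. We treat this case separately in Section 5, and for the present theorem we impose the normalization under which it is used there:

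$$d(n',m')=d(n,m).\tag{9}$$

That is, the theorem is asserted and proved with equality (9) in place of the inequality. Under (9) we have $n'=n$, $w'=w$ and $z'=z$, so the sizes agree.

The transposes of the two injections are now isomorphisms $h:W\to W'$ and $f:Z\to Z'$. They satisfy $p'h=p$ and describe the action of $\iota$ on $[S]$ and $[X]$. They consequently identify the spaces of bilinear forms vanishing on the two curves. Theorem 3.4(iii) yields an automorphism $\Psi$ satisfying (7). By Lemma 4.1, $h(S)=g^TSg$ for some $g\in\mathrm{GL}_n(\mathbb C)$.

It remains to show that $g$ is real. For all but finitely many $\epsilon\in J$, we have $\iota(\gamma(\epsilon))=\gamma'(\epsilon)$. Together with $p'h=p$, this gives $h(S^*(\epsilon))=S'^*(\epsilon)$. These real matrices $S^*(\epsilon)$ span $W$ by Theorem 3.4(i) and (ii). Hence $h$ is real, and $\bar gg^{-1}$ fixes $W$ pointwise. By regularity, $\bar g=\pm g$.

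If $g$ were purely imaginary, it would take the nonzero positive semidefinite matrix $S^*(\epsilon)$ to a nonzero negative semidefinite matrix. So $g$ is real, and it carries $(W,p)$ to $(W',p')$. ∎

**Remark 1.** Only the case (9) of Theorem 4.2 is claimed and used. For generic $\mathcal D$, the case $d(n',m')<d(n,m)$ is excluded independently by Theorem 5.3(a).

## 5. Recovery from finitely many optimal values

We now remove the regularity assumption on the competing instance, and we replace the arc by finitely many points. We use the following standard facts about sets and maps that are semialgebraic over a subfield $\mathbb F\subseteq\mathbb R$ [3].

- A point of a set of dimension $k$ has transcendence degree at most $k$ over $\mathbb F$.
- The value of a map at $x$ is algebraic over $\mathbb F(x)$.
- If the coordinates of $x$ are algebraically independent over $\mathbb F$, then a set containing $x$ contains a neighborhood of $x$, and a map defined at $x$ is smooth near $x$.

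### 5.1. The space of equivalence classes

The instances of size $(n,m)$ form an open semialgebraic set $\mathcal M$ of dimension $(m+2)N+m$. The regular instances form a dense open subset $\mathcal M^\circ$, which is a union of equivalence classes.

**Lemma 5.1.** *There is a continuous map $\chi$ from $\mathcal M$ to a Euclidean space, semialgebraic over $\mathbb Q$, whose fibers are the equivalence classes. It satisfies*

$$\dim\chi(\mathcal M^\circ)=d(n,m),\qquad \dim\chi(\mathcal M\setminus\mathcal M^\circ)<d(n,m).$$

*Proof.* Consider the central solution at $\epsilon=0$ with barrier parameter one, that is, the unique strictly feasible pair with $XS=I$. It depends continuously and semialgebraically on the instance. It is unchanged by operations 2 and 3 of Definition 1.1, and it is equivariant under congruences. Normalize the instance by the congruence with $g=X^{1/2}$, so that its central solution has $X=I$. Any equivalence between normalized instances then has $g$ orthogonal.

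Encode the pair $(W,p)$ of the normalized instance by $(\Pi_W,p\,\Pi_W)$, where $\Pi_W$ is the orthogonal projector onto $W$. This is a point of a real representation of the orthogonal group. Polynomial invariants of a compact group separate its orbits. Evaluating finitely many generators of the invariant ring, chosen with rational coefficients, defines $\chi$.

A matrix $\xi$ stabilizes $(W,p)$ infinitesimally exactly when $\xi^TS+S\xi\in U$ for all $S\in W$. This says that $\operatorname{tr}(\xi XS)=0$ on $Z\times W$. For a regular instance, Theorem 3.4(iii) gives $\xi=0$. Its equivalence class therefore has dimension $n^2+m^2+2(m-1)$, which equals $\dim\mathcal M-d(n,m)$. This proves the first formula.

Finally, $\chi(\mathcal M\setminus\mathcal M^\circ)$ lies in the closure of $\chi(\mathcal M^\circ)$ and is disjoint from it. Such a set has smaller dimension [3, Proposition 2.8.13]. ∎

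### 5.2. The number of optimal values

For the rest of the paper, let $\mathcal D$ be an instance of size $(n,m)$, and let $d:=d(n,m)$. Let $\mathcal I$ be a nonlinearity interval of $\mathcal D$ of rank $r$, and let $\epsilon_0,\dots,\epsilon_d\in\mathcal I$.

**Assumption 3.** The $(m+2)N+m$ coordinates of $\mathcal D$ and the numbers $\epsilon_0,\dots,\epsilon_d$ are algebraically independent over $\mathbb Q$.

This excludes a set of measure zero, and it implies that $\mathcal D$ is regular. Put $\mathbb F:=\mathbb Q(\epsilon_1,\dots,\epsilon_d)$.

**Lemma 5.2.** *The map $\Phi$ that sends an instance to its optimal values at $\epsilon_1,\dots,\epsilon_d$ is a submersion at $\mathcal D$. The numbers $v(\epsilon_1),\dots,v(\epsilon_d)$ are algebraically independent over $\mathbb F$.*

*Proof.* Wherever both problems are strictly feasible, choose an optimal solution $(X,y,S)$ as a function of the instance and of $\epsilon$, semialgebraically over $\mathbb Q$. This function is smooth near each $(\mathcal D,\epsilon_k)$.

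Vary the matrices and keep $b$ fixed. Feasibility gives $\langle A^i,\dot X\rangle=-\langle\dot A^i,X\rangle$. Also $\langle S,\dot X\rangle=0$, because $\langle S,\cdot\rangle$ is nonnegative on the semidefinite cone and vanishes at $X$. Hence

$$\dot v(\epsilon_k)=\Big\langle\dot C+\epsilon_k\dot{\bar C}-\sum_i y_i\dot A^i,\ X\Big\rangle .$$

The right side is the value of a bilinear form on $Z\times W$ at the optimal pair $(X,S)$. The form does not depend on $k$, and every real bilinear form arises from some variation. It therefore suffices to show that $\gamma(\epsilon_1),\dots,\gamma(\epsilon_d)$ impose independent conditions on bilinear forms.

Let $0\le k<d$, and let $\mathbb K$ be the algebraic closure of $\mathbb Q(\mathcal D,\epsilon_1,\dots,\epsilon_k)$. By Theorem 3.4(iii), some form defined over $\mathbb K$ vanishes at the first $k$ points but not on all of $\Gamma$. Since $\Gamma$ is irreducible, the form has finitely many zeros on it, all defined over $\mathbb K$. As $\epsilon_{k+1}\notin\mathbb K$, it does not vanish at $\gamma(\epsilon_{k+1})$. This proves the first assertion.

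A polynomial relation over $\mathbb F$ among the coordinates of $\Phi(\mathcal D)$ would hold on a neighborhood of $\mathcal D$. The image of that neighborhood has nonempty interior, so the polynomial must be zero. ∎

**Theorem 5.3.** *Under Assumption 3, the following hold for every size and every nonlinearity interval.*

*(a) If an instance of size $(n',m')$ has the same optimal values as $\mathcal D$ at $\epsilon_1,\dots,\epsilon_d$, then $d(n',m')\ge d$.*

*(b) Only finitely many equivalence classes of instances of size $(n,m)$ have these $d$ optimal values.*

*(c) Infinitely many classes of size $(n,m)$ share any $d-1$ of these values.*

*Proof.* Let $\mathcal D'$ be as in (a), and put $u:=\chi(\mathcal D')$. The optimal value is a function of $(u,\epsilon)$ that is semialgebraic over $\mathbb Q$. Hence the numbers $v(\epsilon_k)$ are algebraic over $\mathbb F(u)$. Lemmas 5.1 and 5.2 give

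$$d\le\operatorname{trdeg}_{\mathbb F}\mathbb F(u)\le\operatorname{trdeg}_{\mathbb Q}\mathbb Q(u)\le d(n',m'),\tag{10}$$

which proves (a).

If $d(n',m')=d$, then equality holds throughout (10). In that case $u$ is algebraic over $\mathbb F(v(\epsilon_1),\dots,v(\epsilon_d))$. The possible points $u$ form a countable semialgebraic set, which is finite. This proves (b).

By Lemma 5.2, the instances near $\mathcal D$ that share $d-1$ of the values form a manifold of dimension $\dim\mathcal M-d+1$. Each class near $\mathcal D$ has dimension $\dim\mathcal M-d$, which proves (c). ∎

**Theorem 5.4.** *Under Assumption 3, suppose that*

$$n\ge7,\qquad 5\le m\le N-6,\qquad t_r<m,\qquad t_{n-r}<N-m-1.$$

*Let $\mathcal D'$ be any instance of size $(n,m)$, or more generally of a size with $d(n',m')\le d$. If $\mathcal D'$ has the same optimal values as $\mathcal D$ at $\epsilon_0,\dots,\epsilon_d$, then $\mathcal D'$ is equivalent to $\mathcal D$. The same conclusion holds if the two optimal value functions agree on a nonempty open subinterval of $\mathcal I$.*

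*Proof.* Put $u:=\chi(\mathcal D')$. Equality holds throughout (10). In particular, (9) holds, and $\mathcal D'$ is regular by Lemma 5.1. Moreover, $u$ is algebraic over $\mathbb F(v(\epsilon_1),\dots,v(\epsilon_d))$, and hence over $\mathbb F(\mathcal D)$. It follows that $\epsilon_0$ is transcendental over $\mathbb Q(\mathcal D,u)$.

The set on which the two optimal value functions agree is semialgebraic over $\mathbb Q(\mathcal D,u)$ and contains $\epsilon_0$. It therefore contains a neighborhood of $\epsilon_0$, and Theorem 4.2 applies. For the last assertion, choose the points $\epsilon_k$ in the given subinterval so that Assumption 3 holds. ∎

**Example 5.5.** Let $n=7$ and $m=8$, so that $d=161$. Neither $8$ nor $N-m-1=19$ is triangular, and Theorem 5.4 applies to every nonlinearity interval. The admissible ranks are $2$ and $3$, and the corresponding arcs lie on plane curves of degrees $14532$ and $9576$ [20, Table 1]. For generic data, $162$ generic optimal values on any one such arc determine the instance up to equivalence.

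**Remark 2.** Every admissible rank occurs on an open set of instances. Take $X=\operatorname{diag}(I_r,0)$ and $C=S=\operatorname{diag}(0,I_s)$. Choose the $A^i$ and $\bar C$ generically, and set $b_i=\langle A^i,X\rangle$. Since $t_r\le m<t_r+rs$, this pair is strictly complementary and primal and dual nondegenerate. Both optimal sets are singletons, which gives Assumption 2. The Jacobian of the optimality conditions is nonsingular [2, Theorem 3.1], so the ranks persist under small perturbations. The matrices $A^1X,\dots,A^mX,\bar CX$ are linearly independent, so $X$ does not remain optimal when $\epsilon$ moves. Thus $0$ lies in a nonlinearity interval of rank $r$, for this instance and all nearby ones.

**Remark 3.** Uniqueness does not hold for all sizes. For $m=1$, the number $d=n(n+3)/2$ is the dimension of the space of plane curves of degree $n$. The $2^{(n-1)(n-2)/2}$ definite representations of [17, Theorem 4.2] give inequivalent instances with the same optimal value function.

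**Remark 4.** The maximum of $d(n,m)$ over $m$ is $\lfloor(N+3)^2/4\rfloor-n^2$. It is attained at $m=\lfloor(N-1)/2\rfloor$ and increases strictly with $n$. For this $m$ and generic data, Theorem 5.3(a) shows that no nonlinear arc of $v$ can be reproduced with matrices of smaller order, whatever the number of constraints.

## 6. Concluding remarks and future studies

A nonlinear piece of a generic optimal value function depends on exactly $d(n,m)$ parameters, which is as many as the instance has up to equivalence. Under the hypotheses of Theorem 5.4, it determines the instance, and hence the whole decomposition of $\operatorname{int}\mathcal E$ into invariancy intervals, nonlinearity intervals and transition points.

We have proved finiteness, but not uniqueness, when $n\le6$, $m\le4$ or $m\ge N-5$, and when one of the two rank inequalities is an equality. It would be interesting to count the classes in these cases, as has been done for $m=1$.

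Our results concern exact optimal values, and they give no error bound for noisy ones. Example 2.2 also shows that structured instances may fail to be identifiable. The conditioning of the reconstruction and its validity within structured families are natural next questions.
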